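# THE WILKS PHENOMENON IN MIXTURE MODELS, AND A CHARACTERIZATION OF THE HYPERBOLIC SECANT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio statistic for the order of a mixture converges to a functional of a Gaussian process which involves the unknown true mixture. We determine when this limit law is free of the true mixture, whatever the compact parameter set. Suppose that this holds, in an analytic family, for the test of $q$ against $q+1$ populations, for a single $q\ge2$. Then the parameter is scalar and the correlation of the process is, up to a change of time, the Jacobi elliptic function cn. For complete families the converse holds, it can be checked on homogeneous samples, and the limit law for $q$ against $p$ populations then depends on the orders only through $p-q$. No natural exponential family has the property, for any $q\ge1$. Among complete location families, it characterizes the hyperbolic secant law on the line and its wrapped versions on the circle.

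## 1. Introduction

Wilks' theorem is useful because its limit law does not involve the true parameter. Following Fan, Zhang and Zhang (2001), we call this the Wilks phenomenon, whether or not the limit is a chi-square. In this paper we ask for which mixture models it occurs.

The question comes from Dacunha-Castelle and Gassiat (1997). They expressed the limit law of the likelihood ratio in non identifiable models through a Gaussian process indexed by normalized scores. Their Remark 3.7 observes that this law may or may not depend on the true density. In Dacunha-Castelle and Gassiat (1999) they treated the order of mixtures and of ARMA processes side by side, and found that the ARMA limit does not depend on the true parameters.

For mixtures, the limit theorem was extended by Liu and Shao (2003), by Azaïs, Gassiat and Mercadier (2009), and by Zhang and Volgushev (2025). In these results the process is built from the true mixture. In practice one resorts to the bootstrap (McLachlan (1987)) or changes the statistic (Li and Chen (2010), Kasahara and Shimotsu (2019)). Simulations of the homogeneity test in exponential families by Böhning et al. (1994) did suggest percentiles that are constant in the true parameter. To our knowledge, no family was known in which the likelihood ratio test is distribution-free at every order, and no general obstruction was known either.

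Two examples show what is at stake. Let the true density be a single population $f_\gamma$. Remove from the ratios $f_s/f_\gamma$ their projections on the constants and on the score at $\gamma$, and put $x=s-\gamma$, $y=t-\gamma$. For the Gaussian location family, the covariance of what remains is
$$e^{xy}-1-xy,$$
and the associated correlation changes with $\gamma$. For the location family of $\pi^{-1}\operatorname{sech}$, the covariance is
$$2\left(\sinh\tfrac x2\tanh\tfrac x2\right)\left(\sinh\tfrac y2\tanh\tfrac y2\right)\operatorname{sech}\tfrac{s-t}2. \tag{1.1}$$
Here $\gamma$ enters only through nonnegative factors, which normalization removes. We shall see that the same cancellation takes place for every true mixture of hyperbolic secant densities, with any number of populations, any weights and any locations. Our main result, Theorem 3.2, shows that a distribution-free limit must have this form, or an elliptic deformation of it.

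The argument has three steps. First, the limit laws determine the correlation of the process. Second, when the weight of a true population tends to zero, the process becomes conditioned to have a double zero at the position of that population. A distribution-free limit must therefore be insensitive to the position of a double zero. Third, this requirement is a functional equation which can be solved.

The stability of the sech covariance under conditioning on zeros is known. It was used for Gaussian power series by Peres and Virág (2005) and by Matsumoto and Shirai (2013, Lemma 4.2), and its analogue on an annulus by Katori and Shirai (2022). The same covariance appears in the ARMA problem (Hannan (1982)). It also appears in the homogeneity test for exponential densities, with a change of time depending on the true parameter; see Liu, Pasarica and Shao (2003).

Section 2 gives the assumptions and recalls the limit law. Section 3 states the general results, and Section 4 applies them to exponential, location and Cauchy–Stieltjes families. Section 5 lists what is left open. All proofs are in Section 6.

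## 2. The limit law and the Wilks property

Let $\Gamma$ be an open connected subset of $\mathbb R^k$. Let $(f_s)_{s\in\Gamma}$ be positive probability densities with respect to a measure $\nu$, with $f_s(x)$ continuous in $s$. The following two assumptions are in force throughout.

**(M1)** The map $(s,\gamma)\mapsto f_s/\sqrt{f_\gamma}$ is real analytic from $\Gamma^2$ to $L^2(\nu)$.

**(M2)** The partial derivatives of all orders of $s\mapsto f_s$, taken at finitely many distinct points, are linearly independent.

Write $F_u(s)=\int uf_s\,d\nu$. As usual, the family is *complete* if $F_u\equiv0$ implies $u=0$, for any $u$ integrable under every $f_s$.

A mixture of *order* $q$ is a density $g=\sum_{j=1}^q\pi_jf_{\gamma_j}$ with positive weights and distinct *atoms* $\gamma_j$. In $H=L^2(g\nu)$, let $\varphi_s=f_s/g$. Let $E$ be the span of the values and first derivatives of $\varphi_s$ at the atoms, and let $\varphi_s^\perp$ be the projection of $\varphi_s$ on $E^\perp$. Define
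$$K_g(s,t)=\langle\varphi_s^\perp,\varphi_t^\perp\rangle,\qquad d_s=\frac{\varphi_s^\perp}{\|\varphi_s^\perp\|},\qquad R_g(s,t)=\langle d_s,d_t\rangle,$$
the last two away from the atoms. Let $\xi$ be a centered Gaussian process with covariance $R_g$.

When $k=1$, the zeros of $\varphi_s^\perp$ are exactly the atoms, and they are double. Thus $d_s$ and $R_g$ extend analytically to $\Gamma$ and $\Gamma^2$. We call $\sigma_g(s)=\|d_s'\|>0$ the *speed* of $R_g$.

Let $\Lambda\subset\Gamma$ be compact, and let $\mathcal G_p$ be the set of mixtures with at most $p$ atoms, all in $\Lambda$. If $l_n$ is the log-likelihood of $n$ independent observations, put
$$T_n(q,p)=2\Big(\sup_{\mathcal G_p}l_n-\sup_{\mathcal G_q}l_n\Big).$$
The next statement is a version of the limit theorems quoted in the introduction. We include a proof under our assumptions.

**Proposition 2.1.** *Let the true density $g$ have order $q$, with atoms interior to $\Lambda$. For $r\ge1$, $T_n(q,q+r)$ converges in distribution to*
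$$Q_r(g,\Lambda)=\sup\Big\{2\sum_{i=1}^rw_i\xi_{s_i}-\sum_{i,j=1}^rw_iw_jR_g(s_i,s_j)\Big\},$$
*where $w_i\ge0$ and the $s_i\in\Lambda$ are not atoms. In particular $Q_1(g,\Lambda)=\sup_s(\xi_s)_+^2$.*

The property under study is the following.

**(W$_q$)** For every compact $\Lambda\subset\Gamma$, the law of $Q_1(g,\Lambda)$ is the same for all mixtures $g$ of order $q$ with atoms interior to $\Lambda$.

**Comments on the assumptions.**

- The law in (W$_q$) may depend on $\Lambda$, on $q$ and on the family.
- (W$_q$) passes to open connected subsets of $\Gamma$. Our negative results are therefore local, and $\Gamma$ may be shrunk so that (M1) holds.

## 3. General results

### 3.1. Characterization

**Theorem 3.1.** *Let $q\ge1$. Then (W$_q$) holds if and only if $k=1$ and $R_g$ is the same for all mixtures $g$ of order $q$.*

We use the Jacobi functions with parameter $m>0$; see Whittaker and Watson (1927, Chapter 22). The function $\operatorname{cn}(\cdot|m)$ solves $r''=(2m-1)r-2mr^3$ with $r(0)=1$, $r'(0)=0$. Moreover
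$$\operatorname{sn}^2=1-\operatorname{cn}^2,\qquad\operatorname{dn}^2=1-m\operatorname{sn}^2,\qquad\operatorname{cn}'=-\operatorname{sn}\operatorname{dn}.$$
One has $\operatorname{cn}(t|1)=\operatorname{sech}t$, and $\operatorname{cn}(t|m)=\operatorname{dn}(\sqrt m\,t\,|\,1/m)$ for $m>1$.

Call a correlation *elliptic* if it has the form
$$\rho(s,t)=\operatorname{cn}\big(\tau(s)-\tau(t)\,\big|\,m\big),\tag{3.1}$$
with $m>0$, $\tau$ analytic and $\tau'>0$.

**Theorem 3.2.** *Consider the following statements.*

*(i) (W$_q$) holds for some $q\ge2$.*

*(ii) $k=1$ and, for every compact interval $\Lambda$, the law of $Q_1(g,\Lambda)$ is the same for all $g$ of order one or two with atoms interior to $\Lambda$.*

*(iii) $k=1$ and there is an elliptic $\rho$ such that $R_{f_\gamma}=\rho$ for all $\gamma\in\Gamma$.*

*(iv) $k=1$ and there is an elliptic $\rho$ such that $R_g=\rho$ for all finite mixtures $g$.*

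*Each of (i) and (ii) implies (iii). If the family is complete, the four statements are equivalent.*

Statement (iii) is an explicit criterion, since it only involves the integrals $\int f_sf_t/f_\gamma\,d\nu$. Statement (ii) shows that the rigidity is also present when the parameter sets are intervals.

### 3.2. Application to hypothesis testing

Proposition 2.1 and Theorem 3.2 give at once:

**Corollary 3.3.** *Let the family be complete and satisfy one of (i)–(iii). For all $q<p$ and every true mixture of order $q$ with atoms interior to $\Lambda$, the limit law of $T_n(q,p)$ depends only on $p-q$, on $m$, and on the set $\tau(\Lambda)$ up to translation.*

Thus, if the test of two against three populations is distribution-free, so are all tests of the order. For a given interval $\Lambda$, one critical value then serves every test of $q$ against $q+1$.

## 4. Particular families

### 4.1. Exponential families

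**Theorem 4.1.** *Let $f_s(x)=e^{sx}/M(s)$ be a natural exponential family on $\mathbb R$ with infinite support. Let $\Gamma$ be an open interval such that $2s-\gamma$ is interior to the natural parameter space for all $s,\gamma\in\Gamma$. Then (W$_q$) fails for every $q\ge1$.*

This covers Gaussian means, Gaussian variances, Poisson means, gamma rates and negative binomial probabilities. Families with a vector parameter are already excluded by Theorem 3.1.

### 4.2. Location and scale families

Let $f$ be a density on $\mathbb R$ or on the circle $\mathbb R/2\pi\mathbb Z$. Let $f_s=f(\cdot-s)$, for $s$ in an open interval or arc $\Gamma$ containing $0$. Write $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$, with $\omega$ in $\mathbb R$ or $\mathbb Z$ respectively.

**Theorem 4.2.** *Let the location family be complete and satisfy (M1), (M2). If (W$_q$) holds for some $q\ge2$, then there are $a>0$ and $\theta$ such that*
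$$\hat f(\omega)=\frac{e^{i\theta\omega}}{\cosh a\omega}.\tag{4.1}$$
*Conversely, the families (4.1) are complete and satisfy (M1), (M2) and (W$_q$) for all $q$. For every finite mixture $g$,*
$$R_g(s,t)=\operatorname{sech}\frac{\pi(s-t)}{4a}\quad\text{on the line},\qquad R_g(s,t)=\frac{\sum_{n\in\mathbb Z}e^{in(s-t)}\operatorname{sech}2an}{\sum_{n\in\mathbb Z}\operatorname{sech}2an}\quad\text{on the circle}.$$

The line gives $m=1$. The circle gives every $m>1$, so the elliptic functions cannot be dropped from Theorem 3.2.

Taking logarithms, the complete scale families on $(0,\infty)$ with the Wilks property at some $q\ge2$ are those generated by a density proportional to $x^{c-1}/(1+x^{2c})$, $c>0$. The case $c=1$ shows that scale mixtures of centered Cauchy laws have the property, since the sign of an observation carries no information.

**Remark 4.3.** Take $f=\pi^{-1}\operatorname{sech}$ and an interval $\Lambda$ of length $L$. For every $q$ and every true mixture of order $q$ with atoms interior to $\Lambda$, the limit of $T_n(q,q+1)$ is $Q=\sup_{0\le t\le L/2}(\zeta_t)_+^2$, where $\zeta$ has covariance $\operatorname{sech}(s-t)$. Rice's formula, used as in Davies (1977), gives
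$$P(Q>u^2)\le P(\mathcal N(0,1)>u)+\frac L{4\pi}e^{-u^2/2}.$$
Asymptotically valid critical values thus require neither estimation nor simulation.

### 4.3. Cauchy–Stieltjes families

Let $V(s)=1+\alpha s+\beta s^2$ with $\beta>-1$. There is a probability measure $\nu$ with infinite compact support, a free Meixner law, such that
$$f_s(x)=\frac{V(s)}{V(s)+s(s-x)}\tag{4.2}$$
is a probability density with respect to $\nu$ for $s$ near $0$ (Bryc (2009)). These families are the counterparts in free probability of the exponential families with quadratic variance. The semicircle and Marchenko–Pastur laws are examples of $\nu$.

**Proposition 4.4.** *On a small interval around $0$, the family (4.2) satisfies (iv), with $m=1$ and $\tau(s)=\operatorname{artanh}(s\sqrt{1+\beta})$.*

## 5. Possible extensions

### 5.1. ARMA models

With $x=\tanh s$ and $y=\tanh t$,
$$\operatorname{sech}(s-t)=\frac{\sqrt{(1-x^2)(1-y^2)}}{1-xy}.$$
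This is the correlation attached to one cancelling root in an overfitted ARMA model. By Theorem 3.2, a mixture model can share the invariance of the ARMA limit only by having this very process, or an elliptic deformation of it.

### 5.2. What is not proved

We do not characterize (W$_1$) alone, outside exponential families. We do not treat invariance for one prescribed set $\Lambda$, which may hold for other reasons: the homogeneity test on the whole circle is always distribution-free, by rotation. Finally, we do not list all the families that satisfy (iii), and we do not know whether $m<1$ occurs.

## 6. Proofs

**Proof of Proposition 2.1.** The map $s\mapsto\varphi_s$ is analytic in $H$. Summing the absolute values of the terms of its power series shows that each derivative of $\varphi_s(x)$ is dominated, locally in $s$, by an element of $H$.

Let $\delta(s)$ be the squared distance from $s$ to the atoms. Let $\Psi$ be the closure of the set of functions $\psi_s=\varphi_s^\perp/\delta(s)$, for $s\in\Lambda$ not an atom. Near an atom, for $s=\gamma_j+\varepsilon w$ with $|w|=1$,
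$$\psi_s=\int_0^1(1-y)\,\partial_w^2\varphi^\perp_{\gamma_j+y\varepsilon w}\,dy.$$
So $\Psi$ is a finite union of classes that are Lipschitz in a bounded finite-dimensional parameter, with envelope and Lipschitz constant in $H$. It is therefore compact and Donsker. By (M2) and compactness, convex combinations of $p$ elements of $\Psi$ stay away from $0$.

For $\tilde g\in\mathcal G_p$, it follows that
$$h=\sqrt n\,(\tilde g/g-1)=e+\sum_{i\le p}w_i\psi_i,\qquad\|e\|+\sum w_i\le C\|h\|.$$
Here $w_i\ge0$, $\psi_i\in\Psi$, and $e$ lies in the space $E_0$ of centered elements of $E$. Uniformly on bounded sets of this cone, $\max_i|h(X_i)|=o_P(\sqrt n)$ and $n^{-1}\sum h(X_i)^2=\|h\|^2+o_P(1)$. With $\mathbb G_n$ the empirical process, we get
$$2\sum_i\log\big(1+h(X_i)/\sqrt n\big)=2\mathbb G_nh-\|h\|^2+o_P(1).$$
With probability close to one, this is negative on a large sphere of the cone. By concavity along rays it is negative beyond that sphere, so only bounded $h$ matter.

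It remains to show that the attainable $h$ converge, on bounded sets, to
$$E_0+\Big\{\sum_{i\le p-q}w_i\psi_i\ :\ w_i\ge0,\ \psi_i\in\Psi\Big\}.$$
A dense subset of this set is reached by adding $p-q$ atoms with masses of order $n^{-1/2}$, and moving the true weights and atoms by $O(n^{-1/2})$.

Conversely, let $h_n$ be bounded, with mixing measures $G_n$, and let $G$ be the true mixing measure. Then $\int\delta\,dG_n=O(n^{-1/2})$. Any smooth function $\chi$ differs by $O(\delta)$ from $\langle y,\varphi_s\rangle$ for some $y\in E$. Hence $\int\chi\,d(G_n-G)=O(n^{-1/2})$.

Take a subsequence along which the atoms converge, and suppose $\ell$ of them tend to $\gamma_j$. Their mass tends to $\pi_j$, so $\ell\ge1$, and their barycenter is $\gamma_j+O(n^{-1/2})$. Their second moment matrix about $\gamma_j$, multiplied by $\sqrt n$, thus has limit points of rank at most $\ell-1$. These atoms contribute at most $\ell-1$ elements of $\Psi$, and any other atom contributes at most one. This proves the convergence of the sets.

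The maximization over $E_0$ splits off by orthogonality and cancels in $T_n(q,p)$. $\square$

**Proof of Theorem 3.1.** Sufficiency follows from the continuity of $\xi$ when $k=1$.

Assume (W$_q$), and let $g,g'$ have order $q$. Let $\Lambda_0\subset\Gamma$ be a compact neighborhood of all their atoms. Take $s\notin\Lambda_0$, and $t\ne s$ close to $s$. Let $M_0$ be the supremum of $\xi$ on $\Lambda_0$. By inclusion and exclusion, the laws of $Q_1$ for the four sets $\Lambda_0$, $\Lambda_0\cup\{s\}$, $\Lambda_0\cup\{t\}$, $\Lambda_0\cup\{s,t\}$ determine
$$p(u)=P(M_0\le u,\ \xi_s>u,\ \xi_t>u),\qquad u>0.$$
We claim that
$$\lim_{u\to\infty}u^{-2}\log p(u)=-\frac1{1+R_g(s,t)}.\tag{6.1}$$
The upper bound follows from $p(u)\le P(\xi_s+\xi_t>2u)$.

For the lower bound, the closure of $\{d_v:v\in\Lambda_0\}$ is compact and, by (M2), does not contain $d_s$. For $t$ close to $s$ there is therefore $\varepsilon>0$ such that
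$$\frac{R_g(v,s)+R_g(v,t)}{1+R_g(s,t)}\le1-\varepsilon,\qquad v\in\Lambda_0.$$
On the event $(\xi_s,\xi_t)\in(u,u+1)^2$, the regression of $\xi_v$ on $(\xi_s,\xi_t)$ is then at most $(1-\varepsilon)u+C$ on $\Lambda_0$. The residual process is almost surely bounded and is independent of this event. The event has probability $\exp\{-u^2/(1+R_g(s,t))+O(u)\}$. This proves (6.1).

The same holds for $g'$, so $R_g=R_{g'}$ on a nonempty open set. The analytic identity
$$K_g(s,t)^2K_{g'}(s,s)K_{g'}(t,t)=K_{g'}(s,t)^2K_g(s,s)K_g(t,t)$$
then holds on $\Gamma^2$. Thus $R_g^2=R_{g'}^2$ wherever both are defined.

Suppose $k\ge2$, and choose $g'$ such that $\gamma_1$ is not one of its atoms. Let $s$ and $t$ tend to $\gamma_1$ along two different coordinate axes. Then $R_{g'}(s,t)\to1$. But $R_g(s,t)$ tends to the cosine of the angle between $\partial_1^2\varphi_{\gamma_1}^\perp$ and $\partial_2^2\varphi_{\gamma_1}^\perp$, which are linearly independent. This is a contradiction. So $k=1$, and $R_g=R_{g'}$ by analyticity. $\square$

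From now on $k=1$. If $K$ is the Gram kernel of a curve $x_s$, let $K^v$ be the Gram kernel of its projection orthogonally to $x_v$ and $x_v'$. The reproducing kernel space of $K^v$ consists of the functions in that of $K$ which vanish at $v$ together with their derivative. The *normalization* of $K$ is $K(s,t)/\sqrt{K(s,s)K(t,t)}$.

The addition formula for cn reads
$$\operatorname{cn}(s-t)-\operatorname{cn}s\operatorname{cn}t-\operatorname{cn}'s\,\operatorname{cn}'t=B(s)B(t)\operatorname{cn}(s-t),\qquad B=\sqrt m\,\operatorname{sn}^2.$$
For $\rho(s,t)=\operatorname{cn}(s-t)$, this says that
$$\rho^v(s,t)=B(s-v)\,B(t-v)\,\rho(s,t).\tag{6.2}$$

The classical Fourier expansions of cn, dn and sech have the common form
$$\operatorname{cn}(t|m)=\int e^{i\omega t}\operatorname{sech}(2a\omega)\,d\lambda(\omega),\qquad a>0.\tag{6.3}$$
For $m=1$, $\lambda$ is a multiple of Lebesgue measure. Otherwise it is a multiple of counting measure, on $\frac{2\pi}P(\mathbb Z+\frac12)$ if $m<1$ and on $\frac{2\pi}P\mathbb Z$ if $m>1$. Here $P=P(m)$ is the real period of $\operatorname{sn}^2$. It is continuous and strictly monotone on each side of $m=1$.

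Consequently, the elements $\Phi$ of the reproducing kernel space $\mathcal H_\rho$ extend holomorphically to the strip $|\operatorname{Im}z|<a$, with $L^2$ boundary values. By Plancherel's formula,
$$\|\Phi\|_\rho^2=c\int_I|\Phi(y+ia)|^2\,dy,\tag{6.4}$$
where $I=\mathbb R$ if $m=1$ and $I=[0,P]$ otherwise. When $m\ne1$, the ratio of two elements of $\mathcal H_\rho$ has period $P$.

**Lemma 6.1.** *Let $v$ not be an atom of $g$, and put $g_\varepsilon=(1-\varepsilon)g+\varepsilon f_v$. Away from the atoms of $g_\varepsilon$, the correlation $R_{g_\varepsilon}$ and its speed are continuous in $\varepsilon\in(0,1)$. As $\varepsilon\to0$, they tend to the normalization of $K_g^v$ and to its speed.*

*Proof.* These quantities are obtained by Schur complements from finitely many integrals $\int f_s^{(i)}f_t^{(j)}/g_\varepsilon\,d\nu$. Since $g_\varepsilon\ge(1-\varepsilon)g$, the integrals are continuous on $[0,1)$ by dominated convergence. The Gram matrices involved are nonsingular by (M2), including at $\varepsilon=0$. $\square$

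The next lemma is the main step.

**Lemma 6.2.** *Let $g,g'$ be mixtures and $\rho=R_{g'}$. Suppose that the normalization of $K_g^v$ equals $\rho$ for all $v$ in some open interval. Then $\rho$ is elliptic and $R_g=\rho$.*

*Proof.* By analyticity we may work on a small interval containing no atom. Change the parameter so that $\rho$ has unit speed, that is, $1-\rho(s,t)\sim(s-t)^2/2$. Write $R=R_g$.

*Step 1: a functional equation.* Let $e_0(v),e_1(v),e_2(v)$ be obtained from $d_v,d_v',d_v''$ by the Gram–Schmidt procedure, and let $\Pi_v$ be the projection on the span of the first two. Frenet's equations give
$$\Pi_v'=\kappa(v)\,(e_1\otimes e_2+e_2\otimes e_1),\qquad\kappa(v)>0.$$
With $b_v(s)=\|(1-\Pi_v)d_s\|$, the hypothesis is
$$R(s,t)-\langle\Pi_vd_s,d_t\rangle=b_v(s)\,b_v(t)\,\rho(s,t).$$
As $t\to v$, the vector $(1-\Pi_v)d_t/b_v(t)$ tends to $e_2(v)$. Hence $\langle d_s,e_2(v)\rangle=b_v(s)\rho(s,v)$. Differentiating the hypothesis in $v$ now gives
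$$\big(\partial_v\log b_v(s)+\partial_v\log b_v(t)\big)\rho(s,t)=A(s)\rho(t,v)+A(t)\rho(s,v),$$
where
$$A(s)=-\kappa(v)\,\langle d_s,e_1(v)\rangle/b_v(s).\tag{6.5}$$
Taking $t=s$ shows that $\partial_v\log b_v(s)=A(s)\rho(s,v)$.

The function $A$ has a simple pole at $v$. Let $\alpha$ be the constant multiple of $1/A$ such that $\alpha'(v)=1$. With $x=\rho(s,t)$, $y=\rho(s,v)$ and $z=\rho(t,v)$, the equation becomes
$$\alpha(t)(z-xy)+\alpha(s)(y-xz)=0.\tag{6.6}$$

*Step 2: its solution.* Below, $\rho$ and its partial derivatives $\rho_s,\rho_v,\rho_{sv}$ are evaluated at $(s,v)$, with $s\ne v$. Differentiating (6.6) in $t$ at $t=v$ gives
$$\alpha(s)=(1-\rho^2)/\rho_v.\tag{6.7}$$
Equation (6.6) may also be written
$$(1-x)\big(\alpha(t)y+\alpha(s)z\big)=\big(\alpha(t)-\alpha(s)\big)(y-z).$$
Dividing by $(t-s)^2$ and letting $t\to s$ gives $\alpha\rho=-\alpha'\rho_s$. Eliminating $\alpha$ with (6.7), we obtain
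$$\rho\,\frac{\rho_v}{\rho_s}=\rho_{sv}+\frac{2\rho\,\rho_s\,\rho_v}{1-\rho^2}.$$
The right side is symmetric in $(s,v)$, so $\rho_s^2=\rho_v^2$. Since $\rho_v/\rho_s\to-1$ at the diagonal, $\rho_v=-\rho_s$. Thus $\rho=r(s-v)$, and
$$r+r''=\frac{2rN}{1-r^2},\qquad N=1-r^2-r'^2.\tag{6.8}$$
Since $N'=-2r'(r+r'')$, this says that $N/(1-r^2)^2$ is a constant $m$. The function $N$ is the Gram determinant of three independent vectors, so $m>0$. Then (6.8) reads $r''=(2m-1)r-2mr^3$, and $r=\operatorname{cn}(\cdot|m)$.

*Step 3: $R=\rho$.* For $v\ne w$ we have $(R^v)^w=(R^w)^v$. On the diagonal, by (6.2), this gives $b_v(s)B(s-w)=b_w(s)B(s-v)$. Hence $b_v(s)=h(s)B(s-v)$ for a smooth positive function $h$.

By (6.7), $\alpha=\operatorname{sn}/\operatorname{dn}$, the Jacobi functions being evaluated at $s-v$. So (6.5) gives
$$\langle d_s,e_1(v)\rangle=\ell(v)\,h(s)\,\operatorname{sn}\operatorname{dn}$$
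for some function $\ell$. Differentiating at $s=v$ shows that $\ell=\sigma_g/h$. By Pythagoras' theorem,
$$1-R(s,v)^2=h(s)^2\big(\ell(v)^2\operatorname{sn}^2\operatorname{dn}^2+m\operatorname{sn}^4\big).\tag{6.9}$$
The left side is symmetric, so
$$\big(h(s)^2\ell(v)^2-h(v)^2\ell(s)^2\big)\operatorname{dn}^2=m\big(h(v)^2-h(s)^2\big)\operatorname{sn}^2.$$
The right side is $O(|s-v|^3)$, which forces $\ell/h$ to be constant. The left side then vanishes, so $h$ is constant, and so is $\sigma_g$.

Put $C=\sigma_g^2$. Then $\partial_vR=\sigma_g\langle d_s,e_1(v)\rangle=C\operatorname{sn}\operatorname{dn}$, that is, $R=1-C+C\operatorname{cn}$. The right side of (6.9) is an even polynomial in cn, so $C(1-C)=0$. Hence $C=1$. $\square$

**Proof of Theorem 3.2.** It is clear that (iv) implies (i) and (ii).

*(i) implies (iii).* By Theorem 3.1, $k=1$ and all mixtures of order $q$ have the same correlation $\rho$. Let $g$ have order $q-1$. By Lemma 6.1, the normalization of $K_g^v$ is $\rho$ whenever $v$ is not an atom of $g$. By Lemma 6.2, $\rho$ is elliptic and $R_g=\rho$. Repeating the argument, we descend to order one.

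*(ii) implies (iii).* Consider a smooth centered Gaussian process on $[a,b]$, with unit variance, positive speed $\sigma$, and correlation smaller than one off the diagonal. Then
$$P(\sup\xi>u)\sim\frac{e^{-u^2/2}}{2\pi}\int_a^b\sigma\qquad(u\to\infty);$$
see Taylor, Takemura and Adler (2005). So $\int_a^b\sigma_g=\int_a^b\sigma_{g'}$ for any $g,g'$ of order at most two, whenever $(a,b)$ contains their atoms. Differentiating in $b$ and using analyticity, we see that all these mixtures have the same speed. Change the parameter so that it equals one.

Fix $\gamma$ and let $R=R_{f_\gamma}$. By Lemma 6.1, the normalization of $R^v$ also has unit speed. In terms of Gram determinants, this means that
$$\operatorname{Gram}(d_v,d_v',d_s,d_s')=\big(1-R^2-R_v^2\big)^2,$$
with $R$ and $R_v=\partial_vR$ evaluated at $(s,v)$. The left side is symmetric, so $R_s^2=R_v^2$. As before, $R=r(s-v)$. With $N$ as in (6.8), the determinant factors as
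$$\big[(1+r)(1+r'')-r'^2\big]\big[(1-r)(1-r'')-r'^2\big]=N^2+(r+r'')\big[2rN-(1-r^2)(r+r'')\big].$$
It must equal $N^2$. We cannot have $r+r''\equiv0$, since $N$ would then vanish. So (6.8) holds, and $r=\operatorname{cn}(\cdot|m_\gamma)$ for some $m_\gamma>0$.

By (M1), $m_\gamma$ is continuous in $\gamma$. If it is not constant, there are $\gamma,\gamma'$ such that $P(m_\gamma)$ and $P(m_{\gamma'})$ are finite and incommensurable. By (M2), there are bounded $u_1,u_2$ such that $F_{u_1}$ and $F_{u_2}$ are linearly independent and have double zeros at $\gamma$ and $\gamma'$. Both functions belong to the reproducing kernel spaces of $K_{f_\gamma}$ and of $K_{f_{\gamma'}}$. Their ratio therefore extends meromorphically along $\mathbb R$ with two incommensurable periods. It is then constant, a contradiction.

*(iii) implies (iv) for a complete family.* Take $\tau(s)=s$. Let $g=\sum\pi_jf_{\gamma_j}$, and let $\mathcal M$ be the reproducing kernel space of $K_g$. By completeness, the $\varphi_s^\perp$ span a dense subspace of $E^\perp$. So $\mathcal M$ consists of the functions $F_u$, $u\in L^2(g\nu)$, having double zeros at the atoms, and $\|F_u\|^2_{\mathcal M}=\int u^2g\,d\nu$.

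For the single population $f_{\gamma_j}$, (iii) says that this space is $b_j\mathcal H_\rho$, isometrically, where $b_j(s)^2=K_{f_{\gamma_j}}(s,s)$. If $F$ belongs to every $b_j\mathcal H_\rho$, then $F=F_{u_j}$ with $u_j\in L^2(f_{\gamma_j}\nu)$, and the $u_j$ coincide by completeness. Therefore
$$\mathcal M=\bigcap_jb_j\mathcal H_\rho,\qquad\|F\|^2_{\mathcal M}=\sum_j\pi_j\|F/b_j\|_\rho^2.$$

Let $v$ not be an atom. By (6.2), multiplication by $B(\cdot-v)$ is an isometry of $\mathcal H_\rho$ onto its subspace of functions with a double zero at $v$. By the last display, the same holds for $\mathcal M$. Thus
$$K_g^v(s,t)=B(s-v)\,B(t-v)\,K_g(s,t).$$
Lemma 6.2, with $g'=g$, shows that $R_g$ is elliptic, with parameters $\tilde\tau$ and $\tilde m$. Comparing the last identity with (6.2) for $R_g$ gives
$$\tilde m\operatorname{sn}^4\big(\tilde\tau(s)-\tilde\tau(v)\,|\,\tilde m\big)=m\operatorname{sn}^4(s-v\,|\,m).$$
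Now $\operatorname{sn}(t|m)=t-(1+m)t^3/6+O(t^5)$. So $\tilde\tau'$ is a constant $c$, with $\tilde mc^4=m$ and $(1+\tilde m)c^2=1+m$. Hence $c^2\in\{1,m\}$, and $R_g$ is one of at most two fixed functions, one of which is $\rho$.

We conclude by induction on the order. Suppose $R_g=\rho$. By Lemma 6.1 and (6.2), $R_{g_\varepsilon}$ is continuous in $\varepsilon$ and tends to $\rho$ as $\varepsilon\to0$. Since it takes at most two values, it equals $\rho$ for all $\varepsilon\in(0,1)$. $\square$

**Proof of Theorem 4.1.** (M1) follows from the condition on $\Gamma$. (M2) holds because a nonzero real exponential polynomial has finitely many real zeros. Suppose that (W$_q$) holds. By Theorem 3.1 if $q=1$, and by Theorem 3.2 otherwise, $R_{f_\gamma}$ does not depend on $\gamma$.

For a curve $x_s$, let $G_j(s)$ be the Gram determinant of its derivatives of orders $0,\dots,j-1$, with $G_0=1$. The quantities
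$$\kappa_j=\sqrt{G_{j+2}G_j}\,/\,G_{j+1}$$
are unchanged when the curve is multiplied by a nonvanishing scalar function. For the curve $d_s$ they depend only on the correlation, hence not on $\gamma$.

Let $p_n$ be the orthonormal polynomials of $f_\gamma\nu$, with $xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1}$. As functions of $\gamma$, the coefficients satisfy the Toda equations (Ismail (2005, Section 2.8)):
$$2a_n'/a_n=b_n-b_{n-1},\qquad b_n'=a_{n+1}^2-a_n^2.\tag{6.10}$$
Put $S_n=b_0+\dots+b_{n-1}$ and $h=s-\gamma$. The coefficient of $p_n$ in $e^{hx}$ is
$$\frac{a_1\cdots a_n}{n!}\,h^n\Big(1+\frac{S_{n+1}}{n+1}\,h+O(h^2)\Big).$$
Keeping the coefficients with $n\ge2$ and dividing by $h^2$, we get a curve proportional to $d_s$.

For this curve, $G_j$ is a sum of squares of Wronskian minors, and only the leading minor is nonzero at $h=0$. The leading minor is triangular there. It follows that, at $s=\gamma$,
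$$\kappa_j=\frac{j+1}{j+3}\,a_{j+3}(\gamma),\qquad\partial_s\log G_j=\frac{2j\,S_{j+2}}{j+2}.$$
Since $\kappa_j$ does not depend on $\gamma$, each formula gives an expression for $(\log\kappa_j)'(\gamma)$. By (6.10), the first gives the second difference in $j$ of $S_{j+2}/2$. The second gives that of $jS_{j+2}/(j+2)$.

Thus $(j-2)S_{j+2}/(j+2)$ is affine in $j\ge0$. It vanishes at $j=2$, so $S_n/n$ takes the same value $b=b(\gamma)$ for all $n\ge5$. In particular $b_n=b$ for $n\ge5$.

By (6.10), $a_n$ is constant in $\gamma$ for $n\ge6$, and so is $b'=a_7^2-a_6^2$. Suppose that $b_n=b$ and that $a_{n+1}$ is constant, with $n\ge1$. Then $a_n^2=a_{n+1}^2-b'$ is constant, and $b_{n-1}=b$. Descending, we find that the variance $a_1^2$ is constant. The family is therefore Gaussian.

After rescaling, $K_{f_\gamma}(s,t)=e^{xy}-1-xy$, with $x=s-\gamma$ and $y=t-\gamma$. The squared speed is an analytic function of $x\in\mathbb R$, equal to $1/3$ at $0$ and tending to $1$ at infinity. So it depends on $\gamma$, a contradiction. $\square$

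The proof of Theorem 4.2 rests on a second functional equation.

**Lemma 6.3.** *Let $h$ and $w$ be continuous complex functions on $\mathbb R$, or functions on $\mathbb Z$, with $h(-\omega)=\overline{h(\omega)}$ and $w(-\omega)=\overline{w(\omega)}$. Assume that $|h|\ge1=h(0)$, that $w$ is bounded and that $w(0)>0$. Let $a>0$ and*
$$\Delta(\omega,\eta)=\frac{h(\omega)h(\eta)}{h(\omega+\eta)}-\cosh\big(a(\omega-\eta)\big)\,w(\omega+\eta).$$
*Suppose that $\Delta$ is annihilated by every product of a second difference in $\omega$ and a second difference in $\eta$. Then $h(\omega)=e^{i\theta\omega}\cosh a\omega$ for some real $\theta$.*

*Proof.* Second differences of $\Delta$ in one variable are affine in the other. Therefore, for some polynomial $L$ affine in each variable,
$$\Delta(\omega,\eta)=(1-\eta)\Delta(\omega,0)+\eta\Delta(\omega,1)+(1-\omega)\Delta(0,\eta)+\omega\Delta(1,\eta)+L(\omega,\eta).\tag{6.11}$$

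*Step 1: growth.* For fixed $\eta$ we have $\Delta(\omega,\eta)=O(|h(\omega)|+e^{a|\omega|})$. Taking $\eta=-\omega$ in (6.11) gives
$$\big||h(\omega)|^2-w(0)\cosh2a\omega\big|\le C(1+|\omega|)\big(|h(\omega)|+e^{a|\omega|}\big).$$
So $|h(\omega)|e^{-a|\omega|}$ is bounded above and away from zero. The first term of $\Delta$ is then bounded in $\omega$, for fixed $\eta$.

Put $v(\omega)=e^{-a\omega}w(\omega)$. As $\omega\to+\infty$,
$$\Delta(\omega,\eta)=-\tfrac12e^{2a\omega}v(\omega+\eta)+O(1).$$
The second difference over $\eta=0,1,2$ is affine in $\omega$. Hence
$$v(\omega+2)-2v(\omega+1)+v(\omega)=O(\omega e^{-2a\omega}).$$
Since $v\to0$, two summations give $v(\omega)=O(\omega e^{-2a\omega})$. By symmetry, $w(\omega)=O(|\omega|e^{-a|\omega|})$ at both infinities. So $\Delta(\omega,0)$ and $\Delta(\omega,1)$ are $O(1+|\omega|)$, and (6.11) yields
$$\Delta(\omega,\eta)=O\big((1+|\omega|)(1+|\eta|)\big).$$

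*Step 2: the phase.* Put $H(\omega)=e^{-a\omega}h(\omega)$ and take $\eta=y-\omega$. As $\omega\to+\infty$, locally uniformly in $y$,
$$H(\omega)\overline{H(\omega-y)}=\tfrac12h(y)w(y)+O(\omega^2e^{-2a\omega}).$$
Combining this with the case $y=0$, we get
$$H(\omega)/H(\omega-y)=\chi(y)+O(\omega^2e^{-2a\omega}),\qquad\chi=hw/w(0).$$
The function $\chi$ is thus continuous, multiplicative and of modulus one. So $\chi(y)=e^{i\theta y}$.

Replacing $h(\omega)$ by $e^{-i\theta\omega}h(\omega)$ does not change $\Delta$, so we may assume $\chi=1$. Then $w=w(0)/h$. The errors being summable, $H(\omega)$ converges to some $c$, with $2|c|^2=w(0)$.

*Step 3: conclusion.* Put $r(\eta)=h(\eta)-ce^{a\eta}-\bar ce^{-a\eta}$. As $\omega\to\pm\infty$, $\Delta(\omega,\eta)$ tends to
$$\Delta_+(\eta)=c+e^{-a\eta}r(\eta),\qquad\Delta_-(\eta)=\bar c+e^{a\eta}r(\eta).$$
A second difference of $\Delta$ in $\eta$ is affine in $\omega$ and has finite limits, so it does not depend on $\omega$. Thus, for each $\omega$, both functions $\Delta(\omega,\cdot)-\Delta_\pm$ are affine.

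Now $\Delta(0,\eta)=1-w(0)\cosh(a\eta)/h(\eta)$ is bounded. Moreover $\Delta_+$ is bounded for $\eta\ge0$, and $\Delta_-$ for $\eta\le0$. So both functions $\Delta(0,\cdot)-\Delta_\pm$ are constant.

Subtracting them, we see that $r(\eta)\sinh a\eta$ is constant, hence zero. For $\eta\ne0$ we get $\Delta_+(\eta)=c$, so $\Delta(0,\eta)$ is constant there. This means that $c$ is real and that $h(\eta)=2c\cosh a\eta$ for $\eta\ne0$.

Direct substitution now gives $\Delta(1,\eta)=c$ for $\eta\notin\{0,-1\}$, and $\Delta(1,-1)=2c^2$. The affine function $\Delta(1,\cdot)-\Delta_+$ therefore vanishes, and $2c^2=c$. Hence $c=1/2$. $\square$

**Proof of Theorem 4.2.**

*Necessity.* By Theorem 3.2, (iii) holds. Since $R_{f_\gamma}(s+\gamma,t+\gamma)=R_{f_0}(s,t)$, the speed is constant and $\tau$ is affine. So (6.3) and (6.4) apply to $\rho$, with rescaled constants.

Completeness implies that $\hat f$ has no zero. Put $h=1/\hat f$, so that $u(x)=h(\omega)e^{i\omega x}$ gives $F_u(s)=e^{i\omega s}$.

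Let $u$ be a real finite combination of characters such that $F=F_u$ has a double zero at $0$. As in the proof of Theorem 3.2, $F=b\Phi$ on $\Gamma$, where $b(s)^2=K_{f_0}(s,s)$, $\Phi\in\mathcal H_\rho$ and $\|\Phi\|^2_\rho=\int u^2f$. In particular $1-\cos s=b(s)\Phi_0(s)$ for some $\Phi_0\in\mathcal H_\rho$. The identity $(1-\cos z)\Phi(z)=F(z)\Phi_0(z)$ extends to the strip and to its boundary. By (6.4),
$$\int u^2f=\int|F(y+ia)|^2\,W(y)\,dy,\qquad W(y)=c\,\Big|\frac{\Phi_0(y+ia)}{1-\cos(y+ia)}\Big|^21_I(y).$$
The function $W$ is integrable and nonzero. Let $w$ be its Fourier transform.

Extend both sides to complex bilinear forms. On the pair $(e^{i\omega s},e^{i\eta s})$, the difference of the two forms is the function $\Delta(\omega,\eta)$ of Lemma 6.3. The forms agree on functions with a double zero at $0$, and in particular on the functions $(e^{i\varepsilon s}-1)^2e^{i\omega s}$. This is the hypothesis of Lemma 6.3, and (4.1) follows.

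*Sufficiency.* We may take $\theta=0$. The density is $(2a)^{-1}\operatorname{sech}(\pi x/2a)$ or its periodization, and (M1) is clear. (M2) follows by Fourier transformation, since $\hat f$ has no zero. On the circle, completeness follows in the same way, $F_u$ being analytic. On the line, $F_u$ is, up to a positive factor, a Stieltjes transform in the variable $e^{\pi s/a}$, so it determines $u$. By Theorem 3.2, it remains to check (iii), and by translation it is enough to take $\gamma=0$.

On the line, rescale so that $a=\pi/2$. Then
$$\frac{f_sf_t}{f_0}=\frac{f_s\sinh s-f_t\sinh t}{\sinh(s-t)},\qquad\int\frac{f_sf_t}{f_0}-1=2\sinh\tfrac s2\,\sinh\tfrac t2\,\operatorname{sech}\tfrac{s-t}2.$$
We also have
$$\operatorname{sech}(x-y)-\operatorname{sech}x\operatorname{sech}y=\tanh x\tanh y\,\operatorname{sech}(x-y).\tag{6.12}$$
Projecting out the score therefore gives (1.1), which proves (iii).

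On the circle, let $\rho$ be the correlation in the statement. By (6.3) it is elliptic, with $m>1$. Comparing Fourier coefficients shows that $\{F_u:u\in L^2\}$ equals $\mathcal H_\rho$ as a set. The identity
$$\frac{\cosh a\omega\,\cosh a\eta}{\cosh a(\omega+\eta)}=\frac12+\frac12\cosh\big(a(\omega-\eta)\big)\hat f(\omega+\eta)$$
gives, first for trigonometric polynomials and then by density,
$$\int u^2f=\tfrac12F_u(0)^2+\tfrac12\int_0^{2\pi}|F_u(y+ia)|^2f(y)\,dy.$$
Moreover $\operatorname{Re}F_u(y+ia)=u(y)$.

Let $O=\exp F_{\frac12\log f}$. This function is periodic, positive on the real axis, holomorphic in the strip, and continuous without zeros on its closure. It satisfies $|O(y+ia)|^2=f(y)$. Multiplication by $O$ is a bijection of the Hardy space $\mathcal H_\rho$. When $F_u(0)=0$, (6.4) shows that $\int u^2f$ is a fixed multiple of $\|OF_u\|^2_\rho$.

Hence $K_{f_0}(s,t)$ is a constant multiple of $\rho^0(s,t)/(O(s)O(t))$. By (6.2), its normalization is $\rho$. $\square$

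**Proof of Proposition 4.4.** (M1) is clear for small $\Gamma$. (M2) holds because a nonzero rational function has finitely many zeros. Completeness follows from the uniqueness of Stieltjes transforms.

The functions $1/f_s$ are affine in $x$. For $s\ne t$ there are therefore constants $A,A'$ with $1/f_\gamma=A/f_t+A'/f_s$. Then $f_sf_t/f_\gamma=Af_s+A'f_t$. Solving the two linear equations gives
$$\int\frac{f_sf_t}{f_\gamma}\,d\nu=A+A'=1+\frac{(s-\gamma)(t-\gamma)}{V(\gamma)\,\big(1-(1+\beta)st\big)}.$$
The normalization of $1/(1-(1+\beta)st)$ is $\operatorname{sech}(\tau(s)-\tau(t))$. By (6.12), projecting out the score multiplies the centered kernel by $\tanh(\tau(s)-\tau(\gamma))\tanh(\tau(t)-\tau(\gamma))$. The factor $(s-\gamma)\tanh(\tau(s)-\tau(\gamma))$ is nonnegative, so (iii) holds. Theorem 3.2 then gives (iv). $\square$
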